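# One Extra Oscillator Suffices: Ising Machines Whose Stable States All Attain the Goemans–Williamson Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quality of the states at which an oscillator-based Ising machine comes to rest. For every $\varepsilon>0$ we construct two trigonometric polynomials, independent of the graph and of its size. The first couples the phases of adjacent vertices. The second couples each vertex to one free-running reference oscillator, which replaces the injection locking source. On every weighted graph, every stable equilibrium of this network of $n+1$ phases encodes a cut within a factor $0.878\ldots-\varepsilon$ of the maximum. The cut is read from a fixed harmonic of the phases, which is bi-stable in mean square, so no rounding is needed. The gradient flow reaches such a state from almost every initial condition, and perturbed gradient descent finds such a cut in polynomial time. Any better ratio is NP-hard. With $n+2$ phases, the construction attains the ratio of the basic semidefinite relaxation for every Boolean constraint satisfaction problem.

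## 1. Introduction

A gradient system computes by coming to rest, and it may do so at any local minimum of its energy. A guarantee for such a computer should therefore cover all of its stable states. For NP-hard problems we cannot expect these states to be optimal. We can, however, ask whether they can all be as good as the output of the best efficient algorithm.

Oscillator-based Ising machines (Wang and Roychowdhury, 2019) are a natural test case. They represent each spin by one phase and binarize the phases by sub-harmonic injection locking. Tong and Muehlebach (2023) identified these machines with a penalized form of the rank-two relaxation of max-cut (Burer et al., 2002). They also described couplings whose *global* minima are binary maximum cuts, and left the treatment of local minima open. Steinerberger (2021) had likewise obtained ratios close to one at global minima, and asked which couplings give a good landscape.

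Much less is known about local minima. The non-smooth model of Erementchouk et al. (2023) rounds its own state, and its guarantee for a single run is relative to the initial condition. The local minima of the relaxation of Banerjee et al. (2026) are the one-flip local optima, whose worst-case ratio is $1/2$. The strongest guarantee that we know of is due to Mei et al. (2017). If every vertex carries a unit vector in $\mathbb R^k$, then random rounding of any local optimum achieves the ratio $(1-\frac1{k-1})\alpha$, where
$$\alpha=\min_{0<x\le\pi}\frac2\pi\frac{x}{1-\cos x}=0.878\ldots$$
is the constant of Goemans and Williamson (1995). For phases, that is for $k=2$, this bound is vacuous. Reaching $\alpha-\varepsilon$ in this way takes of order $n/\varepsilon$ variables, and the order $1/k$ of the underlying semidefinite gap is sharp (see Liu et al., 2026).

We show that $n+1$ phases suffice for every $\varepsilon$ (Theorem 6). We make two changes to the usual machine. The injection source becomes an oscillator that feels the network, and the coupling may depend on both phases rather than only on their difference. The dynamics remain an autonomous gradient flow with pairwise interactions, and the graph enters only linearly, through its edge weights. Every stable state is then approximately bi-stable and encodes a cut of ratio $\alpha-\varepsilon$. Theorem 8 extends the guarantee to all Boolean constraint satisfaction problems.

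The construction is summarized in Fig. 1. Widely separated harmonics of one phase serve as a sequence of registers. The network writes a vector solution into them one coordinate at a time, and then rounds it. The difficulty is that moving a register scrambles all finer ones, so an arbitrary stable state may hold arbitrary data in its coarse registers. The reference oscillator removes such states. It acts as a clock that can stand still only when the stored cut is good.

$$
\begin{array}{ccccc}
\text{soft spins}&\xrightarrow{\ \text{Sec. 3.2}\ }&\text{rounded cuts}&\xrightarrow{\ \text{Sec. 3.3}\ }&\text{clock}\\
&&&&\big\downarrow{\scriptstyle\text{Sec. 4.1}}\\
&&\text{pairwise network}&\xleftarrow{\ \text{Sec. 4.2}\ }&\text{one phase per vertex}
\end{array}
$$

*Figure 1: The steps of the construction.*

Several ingredients have precedents. Testing a Hessian against an optimal solution follows Mei et al. (2017). Building a semidefinite solution from rank-one steps with updated multipliers goes back to Klein and Lu (1996). Optimizing a designed surrogate is the idea of non-oblivious local search (Khanna et al., 1998), and the separation of scales is that of reiterated homogenization (Bensoussan et al., 1978). Clock variables are standard for simulating algorithms by differential equations from *prepared* initial conditions (Branicky, 1995).

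## 2. Oscillator networks with a free reference on the example of max-cut

### 2.1 The model

Consider a graph on $\{1,\dots,n\}$ with weights $a_{ij}=a_{ji}\ge0$, without loops or isolated vertices. Put
$$d_i=\sum_j a_{ij},\qquad m=\sum_{i<j}a_{ij},\qquad d_0=\sum_{i=1}^n d_i=2m .$$
Let $W_{\rm mc}$ be the maximum of $\operatorname{cut}(\sigma)=\frac14\sum_{i<j}a_{ij}(\sigma_i-\sigma_j)^2$ over $\sigma\in\{\pm1\}^n$, and let $c=W_{\rm mc}/m\ge1/2$. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and set $\operatorname{sign}0=1$.

Vertex $i$ carries a phase $\theta_i\in\mathbb T$, and $\theta_0\in\mathbb T$ is the reference. All $n+1$ phases follow $\dot\theta=-\nabla L$, where $g$ is symmetric and
$$L(\theta)=\sum_{1\le i<j\le n}a_{ij}\,g(\theta_i,\theta_j)+\sum_{i=1}^n d_i\,g_0(\theta_i,\theta_0).\tag{1}$$
The usual machine, with injection scaled by degree, has $g=\cos(\theta_i-\theta_j)$, $g_0\propto\sin^2(\theta_i-\theta_0)$ and a clamped $\theta_0$.

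### 2.2 Stable states

**Definition 1.** A state is *$\tau$-stable* for an energy $L$ if $|\partial_iL|\le\tau d_i$ for each of its variables and $\nabla^2L\succeq-\tau\operatorname{diag}(d_i)$.

Every local minimum and every Lyapunov stable equilibrium is $0$-stable.

In the proofs it is convenient to maximize. An *edge function* is a smooth symmetric function $P(x,x')$ of the states of two vertices, which may also depend on the reference. We write
$$\langle P\rangle=\frac1m\sum_{i<j}a_{ij}P(x_i,x_j),$$
and call a state $\tau$-stable *for $P$* if it is $\tau$-stable for the energy $-m\langle P\rangle$. Primed variables always refer to the second endpoint. We call $P$ *split* if $P=P_2(x-x')+P_1(x)+P_1(x')$ with $P_2$ even.

Summing over the edges gives the following perturbation rule.

> **(P)** If the first and second partial derivatives of two edge functions of at most three scalar variables differ by at most $\delta$, then a $\tau$-stable state for one is $(\tau+3\delta)$-stable for the other.

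We fix $\varepsilon\in(0,1)$ and set $\eta=\varepsilon/20$, $\kappa=\eta/20$ and $\Lambda=1/\eta$. No constant below depends on the graph. We also fix a smooth even function $s$ on $\mathbb T$ with
$$s(u)=u^2\ \text{ for }|u|\le2,\qquad s'>0\ \text{ on }(0,\pi),\qquad s''(\pi)<0 .$$

## 3. Multiple phases per vertex: from soft spins to a clock

In this section each vertex carries many angles, but we use stability in only one of them at a time. This restriction will allow us to fold them into a single phase.

### 3.1 Soft spins and the value of a stable state

Our first observation is that a weakly confined soft-spin system has no stable state of low value. Each vertex has an angle $u$ and a frozen multiplier $\lambda$. Define
$$W=\frac{R^2}{4}s(u-u')-Q_\lambda(u)-Q_{\lambda'}(u'),\qquad Q_\lambda(u)=\lambda\big(R^2s(u)-1\big)+\kappa R^4s(u)^2.\tag{2}$$

**Proposition 2.** For $R$ large enough and any multipliers $\lambda_i\ge-2\Lambda$:

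(a) every $\kappa$-stable $u\in\mathbb T^n$ satisfies $\langle W\rangle\ge c-\eta$;

(b) $\pm\partial_uW\le-1$ whenever $\pm u\in[\pi/2,2]$.

*Proof.* With $\mu=\lambda+2\kappa R^2s(u)$ we have
$$Q_\lambda'=R^2\mu s',\qquad Q_\lambda''=R^2\mu s''+2\kappa R^4(s')^2 .$$
If $1\le|u|\le\pi$ and $\kappa R^2\ge2\Lambda$, then $\mu\ge\kappa R^2$. The derivatives of the coupling term are $O(R^2)$, and (b) follows.

Suppose that a $\kappa$-stable state has $1\le|u_i|\le\pi$. The first-order condition gives $|s'(u_i)|=O(R^{-2})$. For large $R$, the angle $u_i$ is therefore close to $\pi$, and $Q''_{\lambda_i}(u_i)\le\kappa R^4s''(\pi)/2+O(1)$. This violates the $i$-th diagonal entry of the second-order condition.

Hence all $|u_i|<1$. In the variables $z_i=Ru_i$, the function $F=m\langle W\rangle$ is locally the polynomial
$$F=\frac14\sum_{i<j}a_{ij}(z_i-z_j)^2-\sum_{i=1}^n d_i\big(\lambda_i(z_i^2-1)+\kappa z_i^4\big).$$
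Let $\sigma$ be a maximum cut. Treating the constant, quadratic and quartic parts separately, we find
$$F-\tfrac12z^\top\nabla F+\tfrac12\sigma^\top\nabla^2F\,\sigma=\operatorname{cut}(\sigma)+\kappa\sum_{i=1}^n d_i(z_i^4-6z_i^2)\ge W_{\rm mc}-18\kappa m.\tag{3}$$
The multipliers drop out because $\sigma_i^2=1$. Since $|u_i|<1$ and $R\ge1$, stability gives $\frac12|z^\top\nabla F|\le\kappa m$ and $\frac12\sigma^\top\nabla^2F\sigma\le\kappa m$. Thus $F\ge W_{\rm mc}-20\kappa m$. ∎

### 3.2 Random rounding as part of the energy

A large soft-spin value does not yet give a cut. We next combine many soft spins and convert their average value into cuts.

A bit is stored in an angle $b$ as $\operatorname{sign}\cos4b$, and is scored by the split edge function
$$\rho(b,b')=\frac{1-\cos4(b-b')}2-\frac2\varepsilon\big(\sin^24b+\sin^24b'\big).$$
This score satisfies
$$\rho(b,b')\le\mathbf 1\{\operatorname{sign}\cos4b\ne\operatorname{sign}\cos4b'\}.\tag{4}$$
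Indeed, $\rho\le1$ always. If the signs agree, then $4b$ and $4b'$ differ from the same multiple of $\pi$ by some $x,x'\in[-\pi/2,\pi/2]$. In that case
$$\sin^2\tfrac{x-x'}2\le\tfrac12(x^2+x'^2)\le\tfrac{\pi^2}8(\sin^2x+\sin^2x'),$$
so $\rho\le0$.

Suppose now that every vertex carries an ordered list of angles. A *level* is a split edge function that depends only on one of these angles, called *active*, and on the earlier ones.

**Proposition 3.** There are integers $r,H$ and levels $W_1,\dots,W_r,V_1,\dots,V_H$, with respective active angles $u_1,\dots,u_r,b_1,\dots,b_H$, that have the following properties.

(a) Freeze the earlier angles of all vertices at arbitrary values. If the active angles are $\kappa$-stable for $W_k$, then $\langle W_k\rangle\ge c-\eta$. If they are $\kappa$-stable for $V_h$, then $\langle V_h\rangle\ge-\eta$.

(b) Each level satisfies Proposition 2(b) in its active angle.

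(c) For all values of all angles,
$$\frac\alpha r\sum_kW_k+\frac1H\sum_hV_h\le\frac1H\sum_h\rho(b_h,b_h')+3\eta .$$

*Proof.* Fix $R$ as in Proposition 2, with $\kappa R^2\ge\max s$. Put $e_k=R^2s(u_k)-1\ge-1$ and $\bar e=\frac1r\sum_ke_k$. Let $W_k$ be the function (2) with angle $u_k$ and multiplier
$$\lambda_k=\frac{2\Lambda}r\sum_{l<k}e_l\ge-2\Lambda .$$
Proposition 2 gives (a) and (b) for $W_k$. The $e_k$ are bounded independently of $r$, so for $r$ large
$$\frac1r\sum_k\lambda_ke_k=\Lambda\bar e^2-\frac\Lambda{r^2}\sum_ke_k^2\ge\Lambda\bar e^2-\frac\eta4.\tag{5}$$

*From angles to unit vectors.* Fix a smooth function $z_0$ on $\mathbb T$ with $z_0(u)=u$ on $[-1,1]$ and $z_0^2\le s$, and let $z=Rz_0$. Then
$$\frac{R^2}4s(u-u')-\kappa R^4\big(s(u)^2+s(u')^2\big)\le\frac14\big(z(u)-z(u')\big)^2.\tag{6}$$
This is immediate if $u,u'\in[-1,1]$, and otherwise the left side is negative.

Let $\xi=r^{-1/2}(z(u_k))_{k\le r}$, so that $|\xi|^2\le1+\bar e$. Let $\bar\xi$ be its projection onto the unit ball, and put $\delta=|\xi-\bar\xi|$ and $v=(\bar\xi,\sqrt{1-|\bar\xi|^2})\in\mathbb S^r$. From $|\xi-\xi'|\le|v-v'|+\delta+\delta'$ and $|v-v'|\le2$ we get
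$$\tfrac14|\xi-\xi'|^2\le\tfrac14|v-v'|^2+(\delta+\tfrac12\delta^2)+(\delta'+\tfrac12\delta'^2).$$
Moreover, $\delta+\frac12\delta^2=\frac12(|\xi|^2-1)_+\le\frac12|\bar e|\le\Lambda\bar e^2+\eta/16$. Together with (5) and (6), this yields
$$\frac1r\sum_kW_k\le\frac14|v-v'|^2+\eta.\tag{7}$$

*From unit vectors to target angles.* For $\omega\in\mathbb S^r$ and $\gamma>0$, let $\varphi_\omega(v)$ equal $0$ if $\omega^\top v\ge\gamma$ and $\pi/4$ if $\omega^\top v\le-\gamma$, with linear interpolation in between. For uniformly random $\omega$, the probability of $|\omega^\top v|<\gamma$ does not depend on $v$ and tends to zero with $\gamma$. Since $\rho$ is bounded, a small $\gamma$ gives
$$\mathbb E\,\rho\big(\varphi_\omega(v),\varphi_\omega(v')\big)\ge\frac{\arccos v^\top v'}\pi-\frac\eta3\ge\frac\alpha4|v-v'|^2-\frac\eta3 .$$
The integrand is jointly continuous on a compact set. The expectation is therefore uniformly within $\eta/3$ of an average over a finite list $\omega_1,\dots,\omega_H$. Mollifying $\varphi_{\omega_h}(v)$ as a function of $(u_1,\dots,u_r)$ gives smooth maps $\varphi_h:\mathbb T^r\to[0,\pi/4]$ with
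$$\frac1H\sum_h\rho(\varphi_h,\varphi_h')\ge\frac\alpha4|v-v'|^2-\eta.\tag{8}$$

*From target angles to bits.* Set
$$V_h=-K_1\big(s(b_h-\varphi_h)+s(b_h'-\varphi_h')\big).$$
The function $\rho$ is bounded and uniformly continuous, and $s$ vanishes only at $0$. For large $K_1$ we therefore have $\rho(b_h,b_h')\ge\rho(\varphi_h,\varphi_h')+V_h-\eta$ everywhere. With (7) and (8), this proves (c).

If $\pm b_h\in[\pi/2,2]$, then $\pm(b_h-\varphi_h)\in[\pi/4,2+\pi/4]\subset(0,\pi)$, which gives (b) for large $K_1$.

Finally, $\kappa$-stability forces $|s'|\le1/K_1$ and $s''\ge-1/K_1$ at $b_h-\varphi_h$, at every vertex. For large $K_1$ this implies $|b_h-\varphi_h|\le1/(2K_1)$. Hence $\langle V_h\rangle\ge-1/(2K_1)\ge-\eta$. ∎

### 3.3 Why does the network stop only at good cuts? A view from the clock

Take $B=\lceil2/\eta\rceil$ copies of Proposition 3, called *blocks*, on consecutive disjoint lists of angles. A vertex now has a state $x=(x_1,\dots,x_D)$ with $D=B(r+H)$. Denote the levels of block $\beta$ by $W_{\beta,k}$ and $V_{\beta,h}$. Let $\rho_{\beta,h}$ be the score of its $h$-th bit, and put $\rho_{0,h}=0$.

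We list edge functions $G_1,\dots,G_{S-1}$, called *slots*, block by block. Block $\beta$ first contributes
$$\frac{\alpha W_{\beta,k}-\rho_{\beta-1,h}-5\eta}{rH},\qquad k\le r,\ h\le H,\tag{9}$$
in lexicographic order of $(k,h)$, and then
$$\frac{V_{\beta,h}+\eta}H,\qquad h=1,\dots,H.\tag{10}$$
Each slot contains one level, and the levels appear in their natural order. A slot of the form (9) weighs the current soft spin against a cut from the previous block.

By Proposition 3(c), the slots of block $\beta$ sum to at most $\frac1H\sum_h(\rho_{\beta,h}-\rho_{\beta-1,h})-\eta$. Telescoping gives $\sum_{p<S}G_p\le1-B\eta\le-1$. We can therefore append a *reset* slot
$$G_S=-1-\sum_{p<S}G_p\ge0.\tag{11}$$

Let $w:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing in between. For a clock variable $t\in[0,S]$ define
$$f(t;x,x')=\frac tS+\sum_{p=1}^Sw(t-p+1)\,G_p(x,x').\tag{12}$$
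At both $t=0$ and $t=S$ we have $f=0$ and $\partial_tf=1/S$, and all higher $t$-derivatives vanish. So $f$ is a smooth split edge function with $t\in\mathbb R/S\mathbb Z$.

**Proposition 4.** There is a compact set $I\subset(0,1)$ such that every state with $\langle\partial_tf\rangle\le1/(2S)$ has the following properties.

(a) $t\in p-1+I$ for some $p<S$.

(b) Suppose in addition that the active angles are $\kappa$-stable for the level of slot $p$. Then this slot has the form (9) with $\beta\ge2$, and
$$\langle\rho_{\beta-1,h}\rangle\ge\alpha c-6\eta>0.\tag{13}$$

*Proof.* For $t\in[p-1,p]$, the hypothesis reads $w'(t-p+1)\langle G_p\rangle\le-1/(2S)$. Hence $\langle G_p\rangle<0$, which excludes $p=S$ by (11). It also gives (a) with
$$I=\Big\{w'\ge\big(2S\max_p\|G_p\|_\infty\big)^{-1}\Big\}.$$

For (b), apply Proposition 3(a). A slot of the form (10) would have $\langle G_p\rangle\ge0$, so the slot has the form (9). Then $\langle G_p\rangle<0$ gives $\langle\rho_{\beta-1,h}\rangle>\alpha(c-\eta)-5\eta\ge\alpha c-6\eta$. This is positive because $c\ge1/2$ and $\eta\le1/20$, which excludes $\beta=1$. ∎

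Nothing was assumed about how the bits of block $\beta-1$ were produced. Proposition 3(c) serves only to make the reset uphill, and the balance of forces on the clock certifies whichever cut is stored.

## 4. How to get by with one phase per vertex?

### 4.1 Folding the angles into harmonics

Give each vertex a single variable $y$, and substitute $x_\ell=M^\ell y$ for an integer $M\equiv1\pmod4$, $M\ge5$. Call the resulting split edge function $f_M(t;y,y')$.

**Proposition 5.** There are $M$ and $\tau_1\in(0,1/(4S)]$ with the following properties.

(a) Every state $(t,y)$ that is $\tau_1$-stable for $f_M$ satisfies the conclusions of Proposition 4(a) and (b).

(b) If $t\in p-1+I$ with $p<S$, and $\pm y\in[\pi/2,\pi/2+M^{-D}/4]$, then $\pm\partial_yf_M<-\tau_1$.

*Proof.* Let $t\in p-1+I$ with $p<S$. Let $Z$ be the level of slot $p$, and let $x_\ell$ be its active angle. Later slots do not contribute to (12), so
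$$f=\zeta(t)Z+E,\qquad\zeta(t)\ge\zeta_0:=\frac{\alpha\min_Iw}{rH}>0,$$
where $E$ depends only on $t$ and on the angles before $x_\ell$. On such functions,
$$M^{-\ell}\partial_y=\partial_{x_\ell}+\sum_{k<\ell}M^{k-\ell}\partial_{x_k}.$$
Since $f$ does not depend on $M$, it follows that, uniformly in all variables,
$$M^{-\ell}\nabla_{y,y'}f_M=\zeta\nabla_{x_\ell,x_\ell'}Z+O(1/M),\qquad M^{-2\ell}\nabla^2_{y,y'}f_M=\zeta\nabla^2_{x_\ell,x_\ell'}Z+O(1/M).\tag{14}$$
Choose $M$ so that all entries of the errors are at most $\kappa\zeta_0/4$, and put $\tau_1=\min\{\kappa\zeta_0/2,1/(4S)\}$.

The clock has weight $d_0=2m$, so a $\tau_1$-stable state has $\langle\partial_tf\rangle\le1/(2S)$. Proposition 4(a) thus applies. Summing (14) over the edges shows that the angles $x_\ell$ are $\kappa$-stable for $Z$, which proves (a).

In (b), the congruence $M^\ell\equiv1\pmod 4$ gives $\pm x_\ell\in[\pi/2,2]$ modulo $2\pi$. Proposition 3(b) and (14) then give $\pm\partial_yf_M\le-3\zeta_0/4<-\tau_1$. ∎

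### 4.2 Pairwise couplings and the main result

The function $f_M$ still couples three oscillators: two vertices and the clock. We now confine all phases so close to the reference that an edge can read the time from its own endpoints.

**Theorem 6.** For every $\varepsilon\in(0,1)$ there are trigonometric polynomials $g,g_0$ on $\mathbb T^2$ with $g$ symmetric, an integer $N$ and a number $\tau>0$ such that the following holds for every weighted graph. If $\theta\in\mathbb T^{n+1}$ is $\tau$-stable for the energy (1), then the spins $\sigma_i=\operatorname{sign}\cos N(\theta_i-\theta_0)$ satisfy
$$\operatorname{cut}(\sigma)\ge(\alpha-\varepsilon)W_{\rm mc},$$
and the state is bi-stable in the sense that
$$\sum_{i=1}^nd_i\sin^2N(\theta_i-\theta_0)\le\varepsilon\sum_{i=1}^nd_i .$$

*Proof. Step 1: a wall that adds no stable states.* Let $\Phi$ be smooth and non-decreasing, with $\Phi=0$ on $(-\infty,\pi^2/4]$ and $\Phi'=1$ on $[(\pi/2+M^{-D}/4)^2,\infty)$. For $y,y'\in\mathbb R$ put
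$$\tilde f=f_M-K\Phi(y^2)-K\Phi(y'^2),\qquad K>\|\partial_yf_M\|_\infty+1.$$
Consider a $\tau_1$-stable state for $\tilde f$. The wall does not depend on $t$, so Proposition 4(a) applies.

No vertex has $\pi/2\le|y_i|\le\pi/2+M^{-D}/4$. There the wall does not push outward, and by Proposition 5(b) the remaining force is inward and exceeds $\tau_1d_i$. No vertex lies further out either, because there the wall dominates. Hence all $|y_i|<\pi/2$, and the state is $\tau_1$-stable for $f_M$.

*Step 2: the couplings.* Identify the clock with the reference through $\theta_0=2\pi t/S$, and write
$$f_M=f_2(\theta_0,y-y')+f_1(\theta_0,y)+f_1(\theta_0,y').$$
Here $f_1,f_2$ are smooth and periodic, and $f_2$ is even in its second argument.

The sets $p-1+I$ are compact and disjoint. We can therefore choose a smooth $\nu:\mathbb T\to[1,\infty)$ such that, for each slot $p$ of the form (9) with $\beta\ge2$,
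$$\nu(\theta_0)=4M^{\ell(p)}\quad\text{for }t\in p-1+I,$$
where $x_{\ell(p)}$ is the bit scored by $\rho_{\beta-1,h}$. With $Y(\theta,\theta')=N\sin(\theta-\theta')/\nu(\theta')$, define
$$g(\theta,\theta')=-\tfrac12f_2\big(\theta',Y(\theta,\theta')\big)-\tfrac12f_2\big(\theta,Y(\theta',\theta)\big),$$
$$g_0(\theta,\theta_0)=-f_1\big(\theta_0,Y(\theta,\theta_0)\big)+K\Phi\Big(\frac{2N^2(1-\cos(\theta-\theta_0))}{\nu(\theta_0)^2}\Big).$$
For $i\ge1$, the terms other than the wall contribute at most $CNd_i$ to $|\partial_iL|$ and at most $CN^2d_i$ to $|\partial_i^2L|$, with $C$ independent of $K$ and $N$. Fix $K$ as in Step 1, with also $K>(C+1)\max\nu^2$.

*Step 3: all phases stay near the reference.* Let $\theta$ be $1$-stable, and write $\nu=\nu(\theta_0)$. Suppose that $\Delta=\theta_i-\theta_0\in[-\pi,\pi]$ has $|\Delta|\ge2\nu/N$. For large $N$ the argument of $\Phi$ then exceeds $3$, where $\Phi'=1$. The first two derivatives of the wall in $\theta_i$ are thus $2KN^2\nu^{-2}\sin\Delta$ and $2KN^2\nu^{-2}\cos\Delta$.

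The first-order condition gives $|\sin\Delta|\le1/(2N)$. As $|\Delta|\ge2/N$, this forces $\cos\Delta\le-1/2$. But then
$$\partial_i^2L\le(C-K\nu^{-2})N^2d_i<-d_i,$$
which is a contradiction. Hence
$$\theta_i=\theta_0+\nu(\theta_0)\,y_i/N\quad\text{with }|y_i|<2,\qquad i=1,\dots,n.\tag{15}$$

*Step 4: comparison with $\tilde f$.* Use (15) as a change of variables. As $N\to\infty$,
$$\theta_i\to\theta_0,\qquad Y(\theta_i,\theta_0)\to y_i,\qquad Y(\theta_i,\theta_j)\to y_i-y_j,$$
and the argument of $\Phi$ tends to $y_i^2$. These limits hold in $C^2$ on the compact domain of $(t,y_i,y_j)$ given by $|y_i|,|y_j|\le2$. The edge function of $L$ is $-g(\theta_i,\theta_j)-g_0(\theta_i,\theta_0)-g_0(\theta_j,\theta_0)$, and it therefore converges to $\tilde f$ in $C^2$. Fix $N$ so large that Step 3 holds and this distance is at most $\tau_1/6$.

Now let $\theta$ be $\tau_2$-stable, with $\tau_2\le1$. In (15), each $\theta_i$ depends only on $(t,y_i)$, with bounded first and second derivatives. By the chain rule, $|\partial_{y_i}L|=O(\tau_2d_i)$ and $|\partial_tL|=O(\tau_2\sum_{i\ge0}d_i)$. Likewise, the Hessian in the new variables, evaluated at a vector $(v_0,\dots,v_n)$, is at least
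$$-O(\tau_2)\Big(d_0v_0^2+\sum_{i\ge1}d_i(v_0^2+v_i^2)\Big).$$
Because $\sum_{i\ge1}d_i=d_0$, the state is $C'\tau_2$-stable in the variables $(t,y)$, with $C'$ independent of the graph. Choose $\tau_2\le\tau_1/(2C')$. By (P), the state is then $\tau_1$-stable for $\tilde f$.

*Step 5: the readout.* Step 1 and Proposition 5(a) give (13) for some slot $p$. By the choice of $\nu$, we have $N(\theta_i-\theta_0)=4M^{\ell(p)}y_i$, which is four times the bit angle scored in (13). So (4) and $c\ge1/2$ give
$$\operatorname{cut}(\sigma)/m\ge\alpha c-6\eta\ge(\alpha-\varepsilon)c.$$
The positivity in (13) gives $\frac2\varepsilon\sum_id_i\sin^2N(\theta_i-\theta_0)\le m$, which implies the second claim.

Finally, replace $g$ and $g_0$ by trigonometric polynomials within $\tau_2/18$ in $C^2$, keeping $g$ symmetric. By (P), the theorem holds for these with $\tau=\tau_2/2$. ∎

The theorem controls the dynamics as well as the landscape.

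**Corollary 7.** (a) From almost every initial condition, the flow $\dot\theta=-\nabla L$ converges to a state that satisfies both conclusions of Theorem 6.

(b) On unweighted graphs, perturbed gradient descent finds such a state from any initial condition, with high probability, in a number of steps polynomial in $n$.

*Proof.* (a) Every trajectory of an analytic gradient flow on a compact manifold converges to a critical point (Łojasiewicz, 1984). The initial conditions attracted to critical points with a negative Hessian eigenvalue form a null set (Lee et al., 2019, applied to the time-one map). All other critical points are $0$-stable.

(b) Jin et al. (2017) show that perturbed gradient descent finds, with high probability, a point with $\|\nabla L\|\le\tau$ and $\nabla^2L\succeq-\tau\,\mathrm{Id}$. The number of steps is polynomial in $1/\tau$, the dimension, the range of $L$, and the Lipschitz constants of $\nabla L$ and $\nabla^2L$. All of these are polynomially bounded in $n$. Since $d_i\ge1$, the point is $\tau$-stable. ∎

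**Remark.** The proof of (b) applies to any fixed trigonometric couplings. A version of Theorem 6 with a ratio above $\alpha$ would thus give a randomized polynomial-time algorithm with that ratio. Achieving such a ratio is NP-hard under the unique games conjecture (Khot et al., 2007), and unconditionally by a recent preprint (OpenAI, 2026a). In this sense the constant $\alpha$ is optimal.

We close the section with the extension to other problems. Let $\Gamma$ be a finite set of payoffs $P:\{\pm1\}^q\to[0,1]$, not all zero. An instance consists of constraints $C=(P_C;i_1,\dots,i_q)$ with weights $a_C>0$, where variables may repeat. Constraints that pay zero under every assignment are discarded. The largest total payoff is denoted by $\mathrm{OPT}$.

The *basic semidefinite relaxation* chooses unit vectors $v_*,v_1,\dots,v_n$. It also chooses, for each constraint, a distribution on assignments to its variables with $\mathbb E\sigma_i=v_*^\top v_i$ and $\mathbb E\sigma_i\sigma_j=v_i^\top v_j$. Its value $\mathrm{SDP}$ is the largest expected total payoff. Let $\alpha_\Gamma$ be the largest number such that $\mathrm{OPT}\ge\alpha_\Gamma\,\mathrm{SDP}$ on all instances. Exceeding $\alpha_\Gamma$ is NP-hard under the unique games conjecture (Raghavendra, 2008), a proof of which is given in the preprint OpenAI (2026b).

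**Theorem 8.** For every $\Gamma$ and $\varepsilon\in(0,1)$ there are trigonometric polynomials $(g_P)_{P\in\Gamma}$ on $\mathbb T^{q+2}$ and an integer-valued step function $N$ on $\mathbb T$ with the following property. For every instance, consider the energy
$$L=\sum_Ca_C\,g_{P_C}(\theta_0,\theta_*,\theta_{i_1},\dots,\theta_{i_q})$$
on $\mathbb T^{n+2}$. At every critical point with $\nabla^2L\succeq0$, the assignment $\sigma_i=\operatorname{sign}\cos\big(N(\theta_0)\theta_i\big)$ has payoff at least $(\alpha_\Gamma-\varepsilon)\mathrm{OPT}$.

The proof is given in the appendix.

## 5. Conclusion

We have shown that local minima do not prevent networks of scalar oscillators from matching the best efficient algorithms. With one phase per vertex and one free reference, a fixed pairwise energy makes every stable state approximately bi-stable and brings its cut within $\varepsilon$ of the Goemans–Williamson ratio. No schedule, special initialization or external rounding is involved.

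The result establishes what is possible, and it is not a practical design. The harmonics do not grow with $n$, but in our construction they grow at least exponentially in $1/\varepsilon$. Bi-stability holds for the $N$-th harmonic and in a degree-weighted mean. The coupling $g$ is also not a function of the phase difference alone. We do not know whether the ratio $\alpha$ can be reached with such a coupling, or with a clamped reference.

## Appendix: Proof of Theorem 8

We regard $*$ as a further variable that occurs once in every constraint. Let $m=\sum_Ca_C$, $d_0=2m$ and $c=\mathrm{OPT}/m$. For $i\ne0$, let $d_i$ be the total weight of the occurrences of variable $i$, so that these numbers sum to $(q+1)m$. Edge functions are replaced by families, indexed by $P\in\Gamma$, of functions of the states at the positions $j\in\{*,1,\dots,q\}$. The bracket $\langle\cdot\rangle$ now averages over the constraints.

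A uniformly random assignment shows that $c$ and $\alpha_\Gamma$ are at least a constant $c_\Gamma\in(0,1]$. Put $\eta=\varepsilon c_\Gamma^2/20$ and $\kappa=\eta/(10(q+1))$. With $\hat P$ the multilinear extension of $P$, the score is
$$\rho_P=\hat P(\cos4b^1,\dots,\cos4b^q)-\sum_{j=1}^q\sin^24b^j .$$
Since $|\partial_j\hat P|\le1/2$ on $[-1,1]^q$ and $1-|\cos x|\le\sin^2x$, the score is at most the payoff of the bits $\operatorname{sign}\cos4b^j$.

We now establish Proposition 3(a) and (c) with $\alpha_\Gamma$ in place of $\alpha$. Steps 1 and 3 adapt the rounding method of Raghavendra and Steurer (2009).

*Step 1: a penalized relaxation.* Let $\sigma$ range over the vectors in $\{\pm1\}^{q+1}$ with $\sigma_*=1$. For symmetric matrices $X,Y$ define the affine function
$$\mathcal A_Y(X)=\operatorname{tr}(YX)+\max_\sigma\big(P(\sigma)-\sigma^\top Y\sigma\big).$$
It satisfies $\mathcal A_Y(\sigma\sigma^\top)\ge P(\sigma)$. By the minimax theorem, with entrywise norms and with $\mu$ ranging over distributions of $\sigma$,
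$$\Psi_P(X):=\min_{\|Y\|_\infty\le\Lambda}\mathcal A_Y(X)=\max_\mu\big(\mathbb E_\mu P-\Lambda\|X-\mathbb E_\mu\sigma\sigma^\top\|_1\big).$$
We claim the following for $\Lambda$ large, depending only on $q$ and $\eta$. For any instance and any vectors $\xi^*,\xi^1,\dots,\xi^n$, with Gram matrix $X_C$ on the positions of $C$,
$$\mathrm{OPT}\ge\alpha_\Gamma\sum_Ca_C\Psi_{P_C}(X_C)-\eta m/2.\tag{16}$$

Payoffs are nonnegative, so we may delete the constraints with $\Psi_{P_C}(X_C)\le0$. For each remaining constraint, the moment matrix of the maximizing $\mu$ is within $1/\Lambda$ of $X_C$. Normalize the vectors, and condition $\mu$ on giving equal values to repeated variables. This changes $X_C$, $\mu$ and $\mathbb E_\mu P$ by $O(1/\Lambda)$. On the distinct variables of $C$, the discrepancy $E=X_C-\mathbb E_\mu\sigma\sigma^\top$ now has zero diagonal and entries $O(1/\Lambda)$.

Let $\delta=\eta/4$, and replace the Gram matrix $X$ of all the vectors by $(1-\delta)X+\delta\,\mathrm{Id}$. Its restriction to $C$ is the moment matrix of $(1-\delta)\mu+\delta\mu'$, where $\mu'$ has density
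$$1+\frac{1-\delta}\delta\sum_{i<j}E_{ij}\sigma_i\sigma_j$$
with respect to the uniform distribution. This density is nonnegative for large $\Lambda$. We have obtained a feasible solution of the relaxation in which $C$ earns at least its original value of $\Psi_{P_C}$ minus $\eta/2$. This proves (16).

*Step 2: soft levels.* Let $z_k=(z(u_k^j))_j\in\mathbb R^{q+1}$, with $z=Rz_0$ as before. Define
$$W_k=\mathcal A_k(z_kz_k^\top)-\kappa R^4\sum_js(u_k^j)^2,$$
where $\mathcal A_k$ is a convex combination of functions $\mathcal A_Y$ with $\|Y\|_\infty\le\Lambda$. Its weights will depend only on earlier angles.

The derivatives of the first term in the active angles are $O(R^2)$, uniformly in these weights. As in Proposition 2, for large $R$ a $\kappa$-stable state therefore has all active angles in $(-1,1)$. For an optimal assignment $\sigma$, identity (3) holds with $\operatorname{cut}(\sigma)$ replaced by $\sum_Ca_C\mathcal A_k(\sigma_C\sigma_C^\top)\ge\mathrm{OPT}$. Hence
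$$\langle W_k\rangle\ge c-10(q+1)\kappa=c-\eta.$$

With $R$ fixed, the matrices $z_kz_k^\top$ lie in a fixed bounded convex set. Choose a finite net of matrices $Y$ that attains $\Psi_P$ within $\eta/2$ on this set. In $\mathcal A_k$, give each net point a weight proportional to
$$\exp\Big(-r^{-1/2}\sum_{l<k}\mathcal A_Y(z_lz_l^\top)\Big).$$
These weights are smooth in the earlier angles. For bounded losses, exponential weights with this rate have total regret $O(\sqrt r)$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Since each $\mathcal A_Y$ is affine, a large $r$ gives
$$\frac1r\sum_kW_k\le\Psi_P(X)+\eta,\tag{17}$$
where $X$ is the Gram matrix of the vectors $\xi^j=r^{-1/2}(z(u^j_k))_{k\le r}$. This replaces (7).

*Step 3: target angles.* Let $\mathcal N\subset\mathbb R^r$ be finite, and fix $\xi^*\in\mathcal N$. Apply (16) to all instances whose variables are the points of $\mathcal N$. The minimax theorem yields a random map $\psi_{\xi^*}:\mathcal N\to\{\pm1\}$ with
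$$\mathbb E\,P\big(\psi_{\xi^*}(\xi^1),\dots,\psi_{\xi^*}(\xi^q)\big)\ge\alpha_\Gamma\Psi_P(X)-\eta/2$$
for all $P\in\Gamma$ and all $\xi^1,\dots,\xi^q\in\mathcal N$.

The vectors of Step 2 are bounded. Map them to a finite grid $\mathcal N$ by $[\xi]=\gamma\lfloor\xi/\gamma+\omega\rfloor$, with $\omega$ uniform in $[0,1]^r$, and set
$$\varphi(\xi^*,\xi)=\frac\pi8\big(1-\psi_{[\xi^*]}([\xi])\big).$$
Since $\Psi_P$ is Lipschitz, a small $\gamma$ costs at most $\eta/8$.

Next, multiply $\varphi$ by a continuous cutoff that vanishes when $\xi$ or $\xi^*$ lies on a cell boundary. The cutoff can be chosen to equal one with probability arbitrarily close to one, uniformly in the vectors. The result is jointly continuous in $(\omega,\xi^*,\xi)$. As in Proposition 3, we then pass to a finite average and mollify. Each of these three operations costs at most $\eta/8$. We obtain smooth targets $\varphi_h^j=\varphi_h(\xi^*,\xi^j)\in[0,\pi/4]$ with
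$$\frac1H\sum_h\rho_P(\varphi_h^1,\dots,\varphi_h^q)\ge\alpha_\Gamma\Psi_P(X)-\eta.\tag{18}$$
This replaces (8).

Put $V_h=-K_1\sum_js(b_h^j-\varphi_h^j)$. The target of a variable is the same in all its constraints. The last part of the proof of Proposition 3 therefore applies, and gives $\langle V_h\rangle\ge-(q+1)/(4K_1)\ge-\eta$ at $\kappa$-stable states. With (17) and (18), it also gives (c).

*Step 4: clock and folding.* Define $f$ by (9)–(12). The proof of Proposition 4 uses only Proposition 3(a) and (c), the bound $\rho_P\le1$, and the inequality $\alpha_\Gamma c>6\eta$, so it applies unchanged. Proposition 5(a) also holds, with $M$ chosen so that the errors in (14) are at most $\kappa\zeta_0/(2(q+1))$.

No wall is needed here. Take $\theta_i=y_i\in\mathbb T$, $\theta_0=2\pi t/S$ and $g_P=-f_M$. Let $N(\theta_0)=4M^{\ell(p)}$ during each slot $p$ of the form (9) with $\beta\ge2$, and let $N(\theta_0)=1$ otherwise. By (13), every state that is $\tau_1$-stable in $(t,y)$ has payoff at least
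$$(\alpha_\Gamma c-6\eta)m\ge(\alpha_\Gamma-\varepsilon)\mathrm{OPT}.$$
Rule (P) holds with $q+2$ in place of $3$. We may therefore replace each $g_P$ by a sufficiently $C^2$-close trigonometric polynomial, and the conclusion persists for all $0$-stable states. ∎
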